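# Aging priorities generate every positive waiting time distribution with mean L in the Barabási model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a list of $L$ tasks, one of which is executed and replaced at each step, the mean waiting time is at most $L$ under any selection protocol [A. Vázquez, Phys. Rev. Lett. **95**, 248701 (2005)]. We determine how far this constraint can be improved. Take any $L\ge2$, any density of initial priorities, and any distribution $P_\tau$ with mean $L$ that is positive for all $\tau\ge1$. We prove that the priorities can be multiplied by a function of age so that highest priority first selection has a stationary state with waiting time distribution exactly $P_\tau$. If the density is positive on $(0,\infty)$, this state is unique and is approached from a list of $L$ consecutive arrivals. For arbitrary protocols we characterize the waiting time distributions of stationary, ergodic and mixing states. Only the mean and, for mixing, one congruence are constrained.

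---

Waiting time distributions are the main evidence from which the rules behind human activity are inferred. A heavy tail in the time taken to answer messages, for example, is often read as a sign that tasks are executed by priority [1]. To judge such an inference we need to know which distributions a priority list can produce and which it cannot.

In the Barabási model [1] the list has a fixed length $L$. The task of highest priority is executed with probability $p$, and a random task otherwise. Vázquez [2] solved the case $L=2$ and described its singular behavior as $p\to1$. He also showed that $\langle\tau\rangle\le L$ for every protocol, used this bound to restrict the possible tails, and pointed to time-dependent priorities as a next step. Later work treated the transient at $p=1$ [3] and longer lists [4]. Komjáthy, Simon and Vágó [5] proved that $\langle\tau\rangle=L$ for $p<1$ and studied more general protocols for $L=2$.

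Blanchard and Hongler [6] considered priorities that grow with time. The closest model to ours is that of Jo, Pan and Kaski [7], where one task, whose priority is multiplied by a power of its age, competes with a rival that is redrawn at every step. These works start from a rule and compute a distribution. The inverse question is familiar for first passage times of a single particle [8]. In a task list it has an extra difficulty: the rivals of a task are the survivors of earlier selections, so they depend on the unknown rule.

In this work we solve the inverse problem for every $L\ge2$ and every positive distribution with mean $L$. Extremal dynamics with a suitable aging function reproduces the distribution exactly. We then drop positivity and find all the distributions available to arbitrary protocols in stationary, ergodic and mixing states.

*Barabási model with aging:* The list holds $L\ge2$ tasks. Task $t$ first appears at step $t$, with age 1 and an initial priority $x_t$. The $x_t$ are independent, with probability density function (pdf) $\rho$ on $(0,\infty)$ and distribution function $R$. At age $a$, a task with initial priority $x$ has priority

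$$x\,w(a),\qquad w(1)=1 .$$

At each step the task of highest priority is executed, ties going to the oldest, and its age is the waiting time $\tau_t$. The other tasks age by one and a new task is added. The choice $w\equiv1$ is the Barabási model with $p=1$.

The ages and initial priorities on the list form a Markov chain $Z_t$. Let $\lambda$ be the law of a list of $L$ consecutive arrivals, with ages $1,\dots,L$ and independent initial priorities of pdf $\rho$.

**Theorem 1.** *Let $P$ be a probability distribution with $P_\tau>0$ for all $\tau\ge1$ and $\sum_\tau\tau P_\tau=L$. For every pdf $\rho$ there is an aging function, with $0<w(a)<\infty$ for all $a$, such that:*

*(i) The chain has a stationary state $\pi$ with waiting time distribution $P$.*

*(ii) If $R(\epsilon)>0$ for all $\epsilon>0$, as for the uniform pdf on $(0,1)$, then $\pi$ is the only stationary state, and it is mixing.*

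*(iii) If $\rho>0$ on $(0,\infty)$, the chain started from $\lambda$ converges to $\pi$ in total variation, and the observed frequencies of waiting times converge to $P$ almost surely.*

Write $U_a=\sum_{\tau\ge a}P_\tau$ and $h_a=P_a/U_a\in(0,1)$. To see the idea, consider $L=2$ and ignore priorities. If the old task is executed at age $a$ with probability $h_a$, then the probability of reaching age $a\ge2$ is proportional to $U_a$. The condition $\langle\tau\rangle=2$ fixes the constant to be one. We will similarly tune $w(a)$ until the execution rate at age $a$ equals $h_a$. The danger is that competition between ages drives some $w(a)$ to infinity. We first prove a lemma that will exclude this.

Let $B_t$ be the set of ages on the list. Under any protocol

$$\tau_t\in B_t,\qquad B_{t+1}=\{1\}\cup\{a+1:\ a\in B_t,\ a\ne\tau_t\}. \tag{1}$$

We call a sequence $(B_t,\tau_t)_{t\in\mathbb Z}$ obeying (1), with $B_t$ finite, a *schedule*. Its number of tasks $|B_t|$ does not depend on $t$. For a stationary random schedule put $u_a=\Pr(a\in B_t)$ and $Q_a=\Pr(\tau_t=a)$. Then $u_1=1$ and $u_{a+1}=u_a-Q_a$, so

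$$u_a=\sum_{b\ge a}Q_b,\qquad \langle\tau\rangle=\sum_{a\ge1}u_a=\langle|B_t|\rangle . \tag{2}$$

This is Little's law [9], the stationary form of the identity used in [2].

**Lemma 1.** *Consider a stationary schedule with $L$ tasks and a nonempty set of ages $A$ with $a=\min A\ge2$. Suppose that, almost surely, $\tau_t\in A$ whenever $B_t$ meets $A$. Suppose also that $Q_b>0$ for every $b\notin A$ with $u_b>0$. Then $u_{a+1}=0$.*

*Proof.* Let $N_t$ be the number of tasks of age at most $a$. From (1),

$$N_{t+1}-N_t=1-\mathbf 1\{a\in B_t\}-\mathbf 1\{\tau_t<a\}.$$

The two events exclude each other, so the increment is nonnegative. Its mean is zero, and hence $N_t=N$ is almost surely constant in time. Consequently $\tau_t\ge a$ implies $a\in B_t$, which implies $\tau_t\in A$. Thus $Q_b=0$, and therefore $u_b=0$, for every $b>a$ outside $A$.

On the event $N<L$ the list always contains an age greater than $a$. That age lies in $A$, so $\tau_t\ge a$. On the event $N=L$ we have $\tau_t\le a$. Both events are invariant under time shifts. By (2), the mean waiting time conditioned on either one is $L$, provided it has positive probability.

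Since $Q_1>0$, the event $N=L$ has positive probability, and its conditional mean gives $L<a$. If $u_{a+1}>0$, the event $N<L$ also has positive probability and gives $L\ge a$, a contradiction. ∎

*Existence of the aging function:* Let $\mathcal S$ be the set of laws of stationary sequences $(x_t,B_t,\tau_t)_{t\in\mathbb Z}$ with two properties:

- $(B_t,\tau_t)$ is a schedule with $L$ tasks;
- $x_{t+1}$ has pdf $\rho$ and is independent of $(x_s,B_s,\tau_s)_{s\le t}$.

The second property says that $\langle f\,g(x_{t+1})\rangle=\langle f\rangle\int g\,dR$ for bounded continuous $g$ and bounded continuous functions $f$ of the past. Hence $\mathcal S$ is convex and closed under weak limits. A family in $\mathcal S$ is relatively compact whenever $\max B_0$ is tight.

Suppose a task of age $b$ is selected by priority while a task of age $a\neq b$ is present. Then $x_{t-b+1}w(b)\ge x_{t-a+1}w(a)$. Under any law in $\mathcal S$, this inequality has probability

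$$\Pr\big(x\,w(b)\ge x'w(a)\big), \tag{3}$$

where $x,x'$ are independent with pdf $\rho$. This tends to zero if $w(a)\to\infty$ while $w(b)$ stays bounded.

We first solve the problem with a deadline $n$. Since $\sum_{a\ge2}U_a=L-1$, the numbers

$$c_n=\frac{L-1}{\sum_{a=2}^nU_a}$$

decrease to 1. Fix $n>L$ with $c_nU_2<1$, and fix $M>0$.

For $w=(w(2),\dots,w(n-1))\in[0,M]^{n-2}$, let $\mathcal S_n(w)$ consist of the laws in $\mathcal S$ under which $B_t\subset[1,n]$, and $\tau_t$ maximizes $x_{t-a+1}w(a)$ over $a\in B_t$ whenever $n\notin B_t$. When $n\in B_t$, Eq. (1) forces $\tau_t=n$.

The set $\mathcal S_n(w)$ is convex and compact. It is nonempty: run this protocol from $\lambda$ and take a weak limit of the time averages of the path law. Moreover, the pairs consisting of a function $w$ and a path obeying the rule at step 0 form a closed set. The portmanteau theorem then shows that $w\mapsto\mathcal S_n(w)$ has a closed graph.

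For a law $\mu\in\mathcal S$ define the deficits

$$D_a(\mu)=h_au_a-Q_a,\qquad 2\le a<n .$$

They are continuous and affine in $\mu$. We treat $w$ as a vector of prices and $D$ as an excess demand, following the classical proof of market equilibrium [10]. On $[0,M]^{n-2}\times[-1,1]^{n-2}$ consider the set-valued map

$$(w,D)\ \mapsto\ \Big(\underset{w'\in[0,M]^{n-2}}{\operatorname{argmax}}\ \sum_a w'(a)D_a\Big)\times\{D(\mu):\mu\in\mathcal S_n(w)\}.$$

It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem [11].

At a fixed point, $D_a>0$ forces $w(a)=M$. Likewise $D_a<0$ would force $w(a)=0$. But then a task of age $a$ always loses to the new task, so $Q_a=0$ and $D_a\ge0$. We have thus found $w$ and $\mu\in\mathcal S_n(w)$ such that, for $2\le a<n$,

$$Q_a\le h_au_a,\quad\text{with equality unless } w(a)=M. \tag{4}$$

Because $1-h_a=U_{a+1}/U_a$, Eq. (4) says that $u_a/U_a$ is nondecreasing for $2\le a\le n$. By (2), the average of these ratios with weights $U_a$ is $c_n$. Therefore

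$$Q_1=1-u_2\ge1-c_nU_2>0,\qquad u_n\ge c_nU_n>0 . \tag{5}$$

Neither bound depends on $M$.

Suppose that for every integer $M$ the chosen fixed point has some $w(a)=M$. Along a subsequence $M\to\infty$, the laws converge and every $w(a)$ converges in $[0,\infty]$. Let $A$ consist of $n$ and the ages whose weights diverge. Then $2\le\min A<n$.

By (3) and the deadline, the limiting schedule executes an age in $A$ whenever one is present. It has $Q_1>0$ by (5), and $Q_b=h_bu_b$ for $2\le b<n$ outside $A$ by (4). Ages above $n$ do not occur. Lemma 1 gives $u_{\min A+1}=0$, and hence $u_n=0$. This contradicts (5).

For some $M$, then, all the inequalities (4) are equalities. We obtain a function $w_n$ and a law $\mu_n\in\mathcal S_n(w_n)$ with

$$u_a=c_nU_a,\qquad 2\le a\le n. \tag{6}$$

Next we remove the deadline. Set $w_n(a)=0$ for $a\ge n$. By (6),

$$\mu_n(\max B_0>k)\le c_n\sum_{a>k}U_a ,$$

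so the laws $\mu_n$ are tight. Along a subsequence, $\mu_n\to\mu\in\mathcal S$ and $w_n(a)\to w(a)\in[0,\infty]$ for every $a$. Under $\mu$ we have $u_a=U_a$, and thus $Q=P$.

If $A=\{a:w(a)=\infty\}$ were nonempty, then (3) and the positivity of $P$ would give the hypotheses of Lemma 1. Its conclusion contradicts $U_{\min A+1}>0$. Hence $w$ is finite.

Under $\mu_n$, the executed task has maximal priority with probability at least $1-c_nU_n$, which tends to 1. This condition is closed jointly in the aging function and the path, so it holds almost surely for $w$ under $\mu$. In particular $P_a>0$ implies $w(a)>0$. Ties have probability zero, since the $x_t$ are independent and have a pdf. Finally, $x_{t+1}$ is independent of $Z_t$, so the law $\pi$ of $Z_0$ under $\mu$ is stationary for the chain. This proves (i).

*Approach to the stationary state:* Let $K$ be the transition kernel, and let $\lambda_\epsilon$ be the restriction of $\lambda$ to lists with all initial priorities below $\epsilon$. For a list $z$, viewed as a set of pairs (age, initial priority), put

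$$\epsilon(z)=\frac{\min\{x\,w(a+j):\ (a,x)\in z,\ 1\le j<L\}}{\max_{a\le L}w(a)}>0 .$$

If the next $L$ arrivals have initial priorities below $\epsilon(z)$, all the tasks of $z$ are executed before any of them. Thus

$$K^L(z,\cdot)\ge\lambda_{\epsilon(z)} . \tag{7}$$

Under the assumption of (ii), $\lambda_\epsilon\neq0$ for every $\epsilon>0$. Hence no two of the measures $K^L(z,\cdot)$ are mutually singular.

We now use a form of Doob's theorem due to Kulik and Scheutzow [12, Corollary 1]. Suppose that, for any two states of a chain on a Polish space, the $k$-step laws are nonsingular for some $k$. Then there is at most one stationary probability $\pi$, and if it exists, $K^t(z,\cdot)\to\pi$ in total variation for $\pi$-almost every $z$. This convergence implies mixing, which proves (ii).

For (iii) it is enough to show that $\lambda\ll\pi$. The claims then follow from this convergence and the ergodic theorem.

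Choose $\epsilon>0$ such that $E=\{z:\epsilon(z)\ge\epsilon\}$ has $\pi(E)>0$. By (7), $\pi\ge\pi(E)\lambda_\epsilon$. For $0<\delta<\epsilon$ we have $\lambda_\delta\ll\pi$, so $\lambda_\delta K^k(E)>0$ for some $k$. A second use of (7) gives

$$\lambda_\epsilon\ll\lambda_\delta K^{k+L}.$$

Now multiply all initial priorities by $\epsilon/\delta$. This changes no selection. It also preserves the null sets of any finite collection of arrivals, because $\rho>0$ on $(0,\infty)$. Therefore

$$\lambda_{\epsilon^2/\delta}\ll\lambda_\epsilon K^{k+L}\ll\pi .$$

Letting $\delta\to0$ gives $\lambda\ll\pi$ and completes the proof of Theorem 1. ∎

Two special cases show the reach of this result. First, the stationary waiting time distribution of the Barabási model with any $p<1$ is positive and has mean $L$ [5]. It is therefore reproduced exactly by extremal dynamics with aging. This includes the solution found in [2], and even the geometric distribution of random selection.

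Second, every positive sequence $f_\tau$ with $\sum_\tau\tau f_\tau<\infty$ is the exact tail of some $P$ covered by Theorem 1. Indeed, put $P_\tau=f_\tau$ beyond a large $k$, and spread the remaining mass over $1,\dots,k$ so that the mean is $L$. For example, take $f_\tau=\tau^{-3/2}$ at powers of two and $f_\tau=\tau^{-3}$ elsewhere. Then $\tau^2P_\tau$ is unbounded. The decay faster than $\tau^{-2}$ inferred in [2] thus needs a regularity assumption, such as monotonicity of $P_\tau$.

The aging function cannot in general be chosen monotone. Take $L=2$. If $w$ is nonincreasing, the initial priority of the old task falls at every replacement, and stationarity forces $P_1=1$. If $w$ is nondecreasing, a task that survives its first step is executed at its second whenever the new arrival has a lower initial priority. Since $R(x_t)$ is uniform on $(0,1)$,

$$P_2\ge\big\langle R(x_t)\mathbf 1\{\tau_t>1\}\big\rangle\ge\tfrac12(1-P_1)^2 .$$

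This fails for positive distributions of mean 2 that put nearly all their mass, in nearly equal parts, on 1 and 3.

*Arbitrary protocols:* We now allow $P$ to have zeros and any mean, and we allow any rule of selection. A stationary state is then a stationary schedule with at most $L$ tasks. Any remaining places hold tasks that are never executed, as in the case $p=1$ of [2].

Periodic schedules are juggling sequences [13]. A theorem of M. Hall [14] implies that any finite list of positive integers with an integer average can be rearranged into one. This gives (b) below for rational distributions of finite support. The next theorem covers all distributions and decides when the state can be mixing.

**Theorem 2.** *Let $P$ be a distribution on the positive integers with mean $m$ and support $S$. Put $s=\min S$ and $d=\gcd\{a-s:a\in S\}$. There is a schedule with at most $L$ tasks and waiting time distribution $P$ that is*

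*(a) stationary, if and only if $m\le L$;*

*(b) stationary and ergodic, if and only if $m$ is an integer and $m\le L$;*

*(c) stationary and mixing, if and only if $m$ is an integer, $m\le L$ and $m-s\in d\mathbb Z$.*

A point mass $\delta_m$ is realized by the constant schedule $\tau_t=m$, so we assume $d\ge1$.

The conditions on the mean follow from (2), since $|B_t|$ is deterministic in an ergodic schedule. For the congruence, let $\omega\ne1$ be a $d$-th root of unity and put

$$f_t=\sum_{a\in B_t}\omega^a-\sum_{a=1}^s\omega^a .$$

Since $\omega^{\tau_t}=\omega^s$, Eq. (1) gives $f_{t+1}=\omega f_t$. Mixing forces $f_t=0$ for every such $\omega$. By Fourier inversion, the numbers of elements of $B_t$ and of $\{1,\dots,s\}$ in a residue class modulo $d$ differ by an integer that is the same for all classes. Summing over classes gives $m-s\in d\mathbb Z$.

For the converse we need a way to join schedules. When $F$ is an interval, the following lemma corresponds to the irreducibility result of Schmidt and Strasser [15].

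**Lemma 2.** *Let $F$ be a finite set of positive integers whose differences have greatest common divisor 1, and let $n=\max F$. Let $(B_t,\tau_t)$ and $(B'_t,\tau'_t)$ be schedules with $m$ tasks, ages at most $n$, and waiting times in $F$. For every $N\ge N_0(F)$, the list $B_0$ can be taken to $B'_N$ in $N$ steps using waiting times in $F$.*

*Proof.* Form a bipartite graph on steps $t\in\mathbb Z$ and tasks $i\in\mathbb Z$, with an edge when $t-i+1\in F$. It is $|F|$-regular, translation invariant and, by the assumption on $F$, connected.

Let $T=\{0,\dots,N-1\}$. Let $V$ consist of the tasks present at step 0 in the first schedule and the tasks $1,\dots,N$, excluding those present at step $N$ in the second schedule. For $N\ge n$ we have $|V|=N$ and $V\supset[1,N-n]$. We need a perfect matching of $T$ with $V$.

If there is none, the marriage theorem gives $X\subset T$ whose set $Y$ of neighbors in $V$ has $|Y|<|X|$. All but at most $2n$ steps of $T$ have all their neighbors in $V$. Hence at least $|F|(|X|-2n)$ edges join $X$ to $Y$, and at most $4n|F|$ edges of the infinite graph leave $X\cup Y$.

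This bound is independent of $N$, and consecutive tasks are joined by paths of bounded length. For large $N$ there is therefore a time $t_*$, with $2n<t_*<N-2n$, such that the tasks in $J=[t_*-n,t_*+n]$ are either all in $Y$ or all outside $Y$.

Let $\phi(t)$ be the task executed at step $t$ by the first schedule if $t<t_*$, and by the second if $t\ge t_*$. Then $\phi$ maps $T$ into $V$ along edges. Since ages are at most $n$, every task in $V\setminus J$ has exactly one preimage.

If $J$ is disjoint from $Y$, then $\phi$ maps $X$ injectively into $Y$. If $J\subset Y$, every task in $V\setminus Y$ has a preimage in $T\setminus X$. Both cases give $|X|\le|Y|$, a contradiction. ∎

Suppose first that $m$ is an integer and $d=1$. For $a<m<b$, set $\tau_t=b$ on $m-a$ of the residue classes modulo $b-a$, and $\tau_t=a$ on the others. The map $t\mapsto t-\tau_t+1$ is a bijection of $\mathbb Z$, so each task is executed once and we have a periodic schedule. Its mean waiting time is $m$. It therefore has $m$ tasks, by (2) applied after a random shift. Its vector of waiting time counts over one period is

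$$e_{ab}=(b-m)\delta_a+(m-a)\delta_b .$$

Choose a finite $F_0\subset S$ with $\min F_0<m<\max F_0$ whose differences have greatest common divisor 1. Fix a list $B^*$ that occurs in one of these schedules with $a,b\in F_0$. Call a finite path from $B^*$ to itself a *loop*.

For finite $F$ with $F_0\subset F\subset S$, let $C_F$ be the cone of nonnegative vectors $\nu$ on $F$ with $\sum_a(a-m)\nu_a=0$. It is generated by the $e_{ab}$ and, if $m\in F$, by $\delta_m$. The count vector of any loop with waiting times in $F$ lies in $C_F$, by (2) applied to its periodic repetition.

By Lemma 2, a loop can follow the schedule of any generator for arbitrarily long, with a bounded number of extra steps. The convex cone generated by these loops is therefore dense in $C_F$, and so contains its relative interior. In particular, every strictly positive vector in $C_F$ is a finite positive combination of loop count vectors.

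Lemma 2 also provides two loops of consecutive lengths with count vectors $\nu_1,\nu_2\in C_{F_0}$. Take a strictly positive $v\in C_{F_0}$, and take $\eta>0$ so small that $\tilde P=P-\eta(v+\nu_1+\nu_2)$ is positive on $S$. With $\Gamma=\sum_{b>m}(b-m)\tilde P_b=\sum_{a<m}(m-a)\tilde P_a$, we have

$$\tilde P=\tilde P_m\delta_m+\frac1\Gamma\sum_{a<m<b}\tilde P_a\tilde P_b\,e_{ab}.$$

Distribute $\eta v$ in positive shares among the nonzero terms. Each term then becomes strictly positive in some $C_F$. It follows that $P=\sum_j\gamma_j\nu_j$ is a countable positive combination of loop count vectors, including $\nu_1$ and $\nu_2$. The loop lengths $\ell_j$ satisfy $\sum_j\gamma_j\ell_j=1$.

Concatenate independent loops, chosen with probabilities proportional to $\gamma_j$. The current loop and the position in it form an irreducible, aperiodic, positive recurrent Markov chain. Its stationary version is a mixing schedule with distribution $P$. This settles the case of integer $m$ and $d=1$.

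For the remaining cases we use a splitting. Any distribution $G$ on the positive integers with mean $k+q$, where $k$ is an integer and $0<q<1$, can be written as

$$G=(1-q)G^-+qG^+ , \tag{8}$$

where $G^-$ and $G^+$ have means $k$ and $k+1$, and each is a point mass or has the same support as $G$.

To see this, start with the normalized lowest $1-q$ and highest $q$ of the mass, separated by an integer $y$. Their means $m^\pm$ satisfy

$$(1-q)(k-m^-)=q(m^+-k-1)=:\Delta .$$

Either $y\le k$ or $y\ge k+1$, and in both cases $\Delta\ge0$. If $\Delta>0$, replace $G^\pm$ by $\theta G^\pm+(1-\theta)G$, with $0<\theta<1$ chosen to give the required means. If $\Delta=0$ and $y\le k$, then $G^-=\delta_k$ and $G^+$ is supported on $[k,\infty)$ with mean $k+1$. Hence $G^+$ either equals $\delta_{k+1}$ or has mass at $k$, in which case it has the support of $G$. The case $y\ge k+1$ is symmetric.

Now let $m$ be an integer and $d\ge2$. Let $G$ be the distribution of $1+(\tau-s)/d$. The differences in its support have greatest common divisor 1. Given $d$ independent stationary schedules $\tau^{(0)},\dots,\tau^{(d-1)}$ with finite means, interleave them by

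$$\tau_{dt+r}=s+d\big(\tau^{(r)}_t-1\big),\qquad 0\le r<d . \tag{9}$$

In each of these schedules every task is executed exactly once, because $u_a\to0$. Step $dt+r$ of (9) executes task $d(t-\tau_t^{(r)}+1)+r-s+1$, so the same is true of (9). The finite means ensure that only finitely many tasks wait at a time. Thus (9) is a schedule.

If $m-s\in d\mathbb Z$, then $G$ has an integer mean, and we use $d$ independent copies of its mixing schedule. The result is stationary and mixing, and it has $m$ tasks by (2). This proves (c).

Otherwise $G$ has mean $k+j/d$ with $0<j<d$. Both parts in (8) have mixing schedules. Use $d-j$ copies for $G^-$ and $j$ copies for $G^+$. The sequence (9) is then invariant and mixing under shifts by $d$. An independent uniform shift in $\{0,\dots,d-1\}$ makes it stationary and ergodic, with distribution $P$ and hence $m$ tasks. This proves (b).

Finally, if $m\le L$ is not an integer, apply (8) to $P$. Both parts have integer means at most $L$, and a mixture of their schedules proves (a). ∎

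The bound $\langle\tau\rangle\le L$ is thus the only restriction that a fixed list length places on a stationary waiting time distribution. Further restrictions appear only when we ask for ergodicity or mixing, and they are arithmetic. For example, a list of two tasks whose waiting times are all odd, with mean 2, must oscillate forever.

For the interpretation of data, Theorem 1 shows that no positive stationary distribution with mean $L$ can rule out highest priority first selection, unless the aging of priorities is restricted. A test of the mechanism needs such a restriction or further observables, such as correlations between waiting times. Our proof gives no formula for $w$, and we do not know whether $P$ and $\rho$ determine it uniquely. It also remains open which distributions can be produced by monotone aging.
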